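# Envelopes, partial least squares and the units of the predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of components in a univariate partial least squares (PLS) regression is the dimension of an envelope, and it changes when the predictors are rescaled. We ask how small rescaling can make it, for one response and $p$ predictors whose covariance matrix has finite condition number $\kappa$. On an open set of regressions it equals $p$ in all units. Nevertheless, every coefficient vector is within relative error $\epsilon$, in the prediction norm, of one whose envelope has dimension $O\{\log(p\kappa)\log(p/\epsilon)\}$ in suitable units. For $\kappa\ge p$ and $\epsilon\le 1/p$, the worst case has exact order $\min\{p,\log\kappa\,\log(1/\epsilon)\}$. With normal errors and more than $p+1$ observations, sampling noise supplies the perturbation. With high probability there are then data-dependent units in which PLS and the likelihood-based envelope estimator reproduce least squares exactly, using a number of components that is polylogarithmic in $p$, the sample condition number and the noncentrality parameter.

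## 1 Introduction

An analyst who uses partial least squares (PLS) must first decide how to scale the predictors. The decision is usually treated as preprocessing, while the number of components is reported as a finding about the regression. Helland (1990) gave that number a population meaning. Cook, Helland and Su (2013; hereinafter CHS) identified it as the dimension of an envelope, in the sense of Cook, Li and Chiaromonte (2010), and proposed a likelihood-based estimator of the envelope. In their Appendix B they noted that envelopes are not equivariant under general linear transformations, and suggested that the methodology is best suited to predictors that are standardized or measured in a common unit.

This leaves open how much of the envelope dimension belongs to the regression and how much to the units. Our goal is to determine how small the dimension can be made by a change of units when there is one response.

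The closest work is that of Cook and Su (2013, 2016), who made the scales parameters of the envelope model. With one response, an envelope of dimension $u$ removes $p-u$ parameters and free scaling restores $p-1$. A parameter count therefore finds no obstacle even at $u=1$. It cannot tell whether the resulting equations have a solution in positive scales, and to our knowledge this has not been studied.

Rescaling in PLS is also diagonal preconditioning of conjugate gradients. That literature seeks to minimize the condition number $\kappa$ (van der Sluis, 1969; Qu et al., 2025), which yields accuracy $\epsilon$ with $O\{\sqrt\kappa\log(1/\epsilon)\}$ components. Recent analyses of the PLS path, such as Hucker, Reiß and Stark (2025) and Foschi (2025), hold the units fixed.

We find that the parameter count can fail completely. There is an open set of regressions that have no proper envelope in any units. Among regressions with no vanishing partial covariance between a predictor and the response, we characterize this failure by the presence of suppressor variables.

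Our main result is that the failure is fragile. After a suitable perturbation of the coefficients of relative size $\epsilon$, every regression has an envelope of dimension $O\{\log(p\kappa)\log(p/\epsilon)\}$ in some units. This bound, truncated at $p$, is sharp up to a constant when $\kappa\ge p$ and $\epsilon\le1/p$. Since a normal perturbation suffices, the conclusion also applies to samples.

Section 2 formulates the problem, and Section 3 relates it to suppression. The main bounds and their consequences for estimation are in Section 4. Section 5 treats random correlation matrices, where the constants are explicit, and Section 6 is a discussion. Proofs are in Appendix A.

We use the following notation. Throughout, $p\ge2$, and $c$ and $C$ denote positive absolute constants that may change between statements. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|b\|_\Sigma^2=b^T\Sigma b$. Inequalities between symmetric matrices are in the semi-definite order. For $A\subseteq\{1,\ldots,p\}$, $x_A$ is the corresponding subvector of $x$.

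## 2 Envelopes and units

### 2.1 Review

Consider the model
$$
y=\mu+\beta^T(x-\mu_x)+\varepsilon, \tag{1}
$$
where $y\in\mathbb R$, $x\in\mathbb R^p$, $\Sigma=\mathrm{var}(x)>0$, and the error is independent of $x$ with variance $\sigma^2_{y|x}>0$. Let $\sigma=\mathrm{cov}(x,y)=\Sigma\beta$. We refer to the pair $(\Sigma,\beta)$ as a regression.

The envelope is the smallest reducing subspace of $\Sigma$ that contains $\beta$. It is spanned by the projections of $\beta$ onto the eigenspaces of $\Sigma$, so its dimension is the least number of eigenvectors whose sum is $\beta$.

For a basis matrix $G$, let $\beta_G=G(G^T\Sigma G)^{-1}G^T\sigma$. PLS with $u$ components uses a basis of $\mathrm{span}(\sigma,\Sigma\sigma,\ldots,\Sigma^{u-1}\sigma)$. It returns $\beta$ as soon as $u$ reaches the envelope dimension (CHS, Proposition 3.2). The likelihood-based method instead minimizes $L=L_1+L_2$ over semi-orthogonal $G\in\mathbb R^{p\times u}$, where
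$$
L_1(G)=\log|G^T\Sigma G|+\log|G^T\Sigma^{-1}G|,\qquad
L_2(G)=\log\frac{\sigma^2_{y|x}+\|\beta_G-\beta\|_\Sigma^2}{\mathrm{var}(y)}. \tag{2}
$$
Here $L_1\ge0$, with equality when $\mathrm{span}(G)$ reduces $\Sigma$ (CHS, Section 4.5.1).

The estimators are obtained by substituting sample moments. The likelihood ratio statistic for dimension $u$ is $T_u=n\{\min L-\log(1-R^2)\}$, where $R^2$ comes from the ordinary least squares (OLS) fit.

### 2.2 Changing the units

A change of units is a map $x\to\Lambda x$, with $\Lambda$ diagonal and positive. It takes $(\Sigma,\beta)$ to $(\Lambda\Sigma\Lambda,\Lambda^{-1}\beta)$. Let $m(\Lambda)$ be the envelope dimension in the new units. Coefficient vectors will always be transformed back to the original units.

**Definition 2.1** *The unit-free envelope dimension is $m^*=m^*(\Sigma,\beta)=\min_\Lambda m(\Lambda)$.*

Thus $m^*$ is the smallest dimension for which the scaled predictor envelope model of Cook and Su (2016) holds, with one scale per predictor.

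Put $D=\Lambda^2$. A vector $\ell$ is an eigenvector of $\Lambda\Sigma\Lambda$ if and only if $\Lambda\ell$ is an eigenvector of $D\Sigma$. Hence
$$
m(\Lambda)=\text{the least number of eigenvectors of }D\Sigma\text{ whose sum is }\beta. \tag{3}
$$
In particular, for $\beta\ne0$ we have $m^*=1$ if and only if $\mathrm{sign}(\beta_j)=\mathrm{sign}(\sigma_j)$ for every $j$. A coefficient whose sign differs from that of the marginal covariance is a familiar symptom of suppression (Conger, 1974). We next extend this connection to higher dimensions.

## 3 Suppression and envelope dimension

### 3.1 Concordant blocks

Let $\beta(A)\in\mathbb R^p$ be the coefficient vector from the linear regression of $y$ on $x_A$, with zeros outside $A$, and let $\sigma(A)=\sigma-\Sigma\beta(A)$. For $j\notin A$, the element $\sigma_j(A)$ is the partial covariance of $x_j$ and $y$ given $x_A$. It has the sign of $\beta_j(A\cup\{j\})$.

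We call the regression *regular* if $\sigma_j(A)\ne0$ whenever $j\notin A$. For fixed $\Sigma$, this excludes only those $\beta$ that lie in finitely many hyperplanes.

**Definition 3.1** *A non-empty block $B$, disjoint from $A$, is concordant given $A$ if $\beta_j(A\cup B)\,\sigma_j(A)>0$ for all $j\in B$. A concordant sequence is an ordered partition $B_1,\ldots,B_k$ of $\{1,\ldots,p\}$ in which each block is concordant given the union of its predecessors.*

In a concordant block, each predictor receives the same sign whether it enters the regression alone or with the rest of the block. This property does not depend on the units.

**Proposition 3.1** *If there is a concordant sequence of length $k$, then $m(\Lambda)=k$ for some $\Lambda$. In particular, $m^*\le k$.*

The proof gives successive blocks rapidly decreasing scales, a device used by Fisher and Fuller (1958) to locate eigenvalues. It then adjusts the scales within blocks to obtain an exact envelope.

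### 3.2 Finding concordant blocks

In a regular regression, concordant blocks can be found by non-negative least squares. Suppose that $A$ has entered and that $U\supsetneq A$ is a target set. Regress $y$ on $x_U$, leaving the coefficients in $A$ free and requiring each other coefficient to be zero or to have the sign of $\sigma_j(A)$. Then enter the predictors in $U\setminus A$ whose coefficients are non-zero. We call this a *sign-constrained step*.

**Proposition 3.2** *Let the regression be regular and let $A\subsetneq U$. Suppose that, in some units, the partial covariance matrix of $x_{U\setminus A}$ given $x_A$ has condition number at most $\kappa_0$. Put*
$$
\tau=\min_{j\in U\setminus A}\|\beta(U)-\beta(U\setminus\{j\})\|^2_\Sigma\big/\|\beta\|_\Sigma^2 .
$$
*Then each sign-constrained step enters a concordant block, and at most $1+(\kappa_0/4)\log(1/\tau)$ steps lead from $A$ to $U$.*

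Taking $A=\emptyset$ and $U=\{1,\ldots,p\}$ gives $m^*\le1+(\kappa/4)\log(1/\tau)$, where $\kappa$ is the condition number of $\Sigma$. Here $\tau$ is the smallest share of the explained variance that is unique to one predictor.

### 3.3 Regressions that no units can reduce

A single predictor is always a concordant block in a regular regression, so one concordant pair gives $m^*\le p-1$. The converse also holds.

**Proposition 3.3** *A regular regression has $m^*=p$ if and only if no pair of predictors is concordant given any subset of the others.*

The criterion consists of finitely many strict sign conditions, so it defines an open set of regressions. The next proposition shows that the set is not empty and bounds its width. The predictors can be regarded as a smooth stationary spectrum at equally spaced wavelengths, and the response as a noisy reading at a wavelength outside the band.

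**Proposition 3.4** *Let $0<h\le1$ and $t_j=\frac12\log(8/h)+(j-1)h$, and set*
$$
\Sigma_{ij}=\mathrm{sech}(t_i-t_j),\qquad \sigma_j=\mathrm{sech}(t_j).
$$
*Then $\Sigma>0$ has condition number at most $e^{6/h}$, and $\|\beta\|_\Sigma\le1$. Moreover, $m^*(\Sigma,b)=p$ whenever*
$$
\|b-\beta\|_\Sigma\le\sqrt h\,e^{-(p-1)h}/6.
$$

The alternating signs behind this example are those of a totally positive kernel (Karlin, 1968). Taking $h=1$ shows that $m^*=p$ can occur on an open set while the condition number stays bounded. The guaranteed radius is then exponentially small in $p$, and we show next that it must be nearly that small.

## 4 The number of components needed

In this section $\kappa$ is the condition number of $\Sigma$. Since $m^*$ is unit-free, the upper bounds hold with $\kappa$ computed in any units, for instance from the correlation matrix.

### 4.1 Well-conditioned blocks

The bound of Section 3.2 is linear in $\kappa$. To improve it, we first divide the predictors into blocks without reference to the response.

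**Proposition 4.1** *For every $\Sigma>0$ there is an ordered partition of the predictors into at most $C\log(p\kappa)$ blocks such that the partial correlation matrix of each block, given the preceding blocks, has all its eigenvalues in $[1/2,C]$.*

Eliminations with logarithmically many well-conditioned blocks are known for diagonally dominant matrices (Kyng et al., 2016). Proposition 4.1 requires no such structure. Its proof uses the selection method of Bourgain and Tzafriri (1987), which combines random sampling with Grothendieck's factorization; see also Tropp (2009). Predictors are sampled in proportion to their residual variances, as in Deshpande et al. (2006), except that we revise the units between rounds.

### 4.2 Upper and lower bounds

Applying Proposition 3.2 within each block requires only that $p$ specified linear functions of the coefficients are not too small. A normal perturbation ensures this, in the manner of smoothed analysis (Spielman and Teng, 2004).

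**Proposition 4.2** *Let $\Sigma>0$, $\beta\in\mathbb R^p$, $\nu>0$ and $0<\eta<1$. Let $b\sim N(\beta,\nu^2\Sigma^{-1})$ and $\phi=\|\beta\|^2_\Sigma/\nu^2$. Then, with probability at least $1-\eta$,*
$$
m^*(\Sigma,b)\le C\log(p\kappa)\,\log\{(p+\phi)/\eta\}. \tag{4}
$$

With $\beta=0$, the direction of $\Sigma^{1/2}b$ is uniform. Thus, for every $\Sigma$, all but a fraction $\eta$ of these directions have $m^*\le C\log(p\kappa)\log(p/\eta)$.

For a deterministic version, let $\beta\neq0$ and $0<\epsilon<1$, and define
$$
m_\epsilon(\Sigma,\beta)=\min\{m^*(\Sigma,b):\|b-\beta\|_\Sigma\le\epsilon\|\beta\|_\Sigma\}.
$$
Let $\mathcal M(p,\kappa,\epsilon)$ be the maximum of $m_\epsilon$ over regressions with $p$ predictors and condition number at most $\kappa$.

**Proposition 4.3**

*(a) For all $\kappa\ge1$ and $0<\epsilon<1$, $\ \mathcal M(p,\kappa,\epsilon)\le C\log(p\kappa)\log(p/\epsilon)$.*

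*(b) If $\kappa\ge p$ and $\epsilon\le1/p$, then*
$$
c\min\{p,\ \log\kappa\,\log(1/\epsilon)\}\le\mathcal M(p,\kappa,\epsilon)\le C\min\{p,\ \log\kappa\,\log(1/\epsilon)\}.
$$

The lower bound carries over to Proposition 4.2. By Markov's inequality, $b$ is within relative error $(2p/\phi)^{1/2}$ of $\beta$ with probability at least $1/2$. Hence the order of (4), truncated at $p$, cannot be improved when $\kappa\ge p$, $\phi\ge2p^3$ and $\eta<1/2$ is fixed.

### 4.3 Consequences for estimation

Let $S_x$ be the sample covariance matrix of the predictors, with divisor $n$. Under normal errors, the conditional distribution of the OLS estimator has the form required by Proposition 4.2.

**Corollary 4.1** *Assume model (1) with independent normal errors and $n>p+1$, and condition on predictors for which $S_x>0$. Let $u_0$ be the right side of (4), with $\kappa$ the condition number of $S_x$ and $\phi=n\beta^TS_x\beta/\sigma^2_{y|x}$. With probability at least $1-\eta$ there are units, depending on the data, such that for every integer $u$ with $u_0\le u\le p$:*

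*(a) the PLS and likelihood-based envelope estimators with $u$ components both equal the OLS estimator;*

*(b) $T_u=0$.*

No envelope structure is assumed in the population. Suppose that the likelihood is maximized over the units as well as the other parameters. On the event in the corollary, neither sequential testing nor an information criterion with an increasing penalty selects more than $\lceil u_0\rceil$ components.

For instance, take the regression of Proposition 3.4 with $h=1$ and a design with $S_x=\Sigma$. The population has $m^*=p$. For the sample to have $m^*=p$ with probability above $1/2$, $\log(p+\phi)$ must be at least of order $p/\log p$.

In the population the two methods differ.

**Corollary 4.2**

*(a) For every regression with $\beta\ne0$ and every $0<\epsilon<1$, there are units in which each minimizer $G$ of $L$ with $u$ components, $m_\epsilon\le u\le p$, satisfies $\|\beta_G-\beta\|_\Sigma\le\epsilon\|\beta\|_\Sigma$.*

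*(b) For every $\kappa>1$ there is a regression with condition number at most $\kappa$ in which, whatever the units, population PLS with $u<p$ components has relative error at least $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^u$ in the norm $\|\cdot\|_\Sigma$.*

Part (b) is a version of the classical tridiagonal example for gradient methods (Nesterov, 2004), included for comparison. With $\kappa=p^2$ and $\epsilon=1/2$, PLS needs at least $(p-1)/3$ components in all units. In the same regression, the likelihood-based method needs $O(\log^2p)$ components in suitable units.

## 5 An illustration

The constants in Section 4 are very large, and we have not tried to reduce them. For random correlation matrices, the sign-constrained steps can be analyzed directly.

**Proposition 5.1** *Suppose that the joint covariance matrix of $(x,y)$ has a Wishart distribution with identity scale matrix and $n\ge p+1$ degrees of freedom. Then $\Pr(m^*>k)\le p\,2^{-k}$ for every positive integer $k$.*

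When $n=p+2$, the joint correlation matrix is uniformly distributed. In any units fixed in advance, the envelope has dimension $p$ with probability one. Yet with probability above $0.9$, suitable units reduce the dimension to at most 9 when $p=50$, and to at most 14 when $p=1000$.

## 6 Discussion

CHS recommended that envelope methods be used with standardized or commensurate predictors. Our results show how much rests on that choice. In units fixed beforehand, a small envelope is a strong statement about a regression. If the units are free, and $\kappa$ and $1/\epsilon$ are at most polynomial in $p$, then every univariate regression is within relative error $\epsilon$ of one with $O(\log^2p)$ components. A small dimension found after tuning all the scales is therefore not, by itself, evidence of structure or of a gain over OLS.

The units we construct depend on the response and may differ by many orders of magnitude, so they are not proposed as a method of estimation. We do not know what is possible when the ratios of the scales are bounded, nor the exact order of $\mathcal M$ for all $\kappa<p$ or $\epsilon>1/p$.

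The restriction to one response is essential. With $r$ responses, the parameter count confines scaled envelopes of dimension below $p-(p-1)/r$ to a null set of regressions.

## Appendix A: Proofs

**Proposition 3.1.** Let $A_i=B_1\cup\cdots\cup B_i$ and $A_0=\emptyset$. Consider the following system in $v_1,\ldots,v_k,\delta\in\mathbb R^p$, with a real parameter $t$. It consists of $\sum_iv_i=\beta$ and, for each $i$ and each $j\in B_l$,
$$
\delta_j(\Sigma v_i)_j=t^{\,i-l}v_{ij}\ \ (l<i),\qquad
\delta_j(\Sigma v_i)_j=v_{ij}\ \ (l=i),\qquad
t^{\,l-i}\delta_j(\Sigma v_i)_j=v_{ij}\ \ (l>i).
$$
There are $(k+1)p$ polynomial equations in as many unknowns.

Let $V_i$ be the space of vectors $v$ supported on $A_i$ with $(\Sigma v)_j=0$ for $j\in A_{i-1}$. These spaces are mutually orthogonal in the $\Sigma$ inner product. At $t=0$ the system has the solution
$$
v_i^0=\beta(A_i)-\beta(A_{i-1})\in V_i,\qquad \delta_j^0=\beta_j(A_i)/\sigma_j(A_{i-1})>0\quad(j\in B_i),
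$$
because $\Sigma v_i^0=\sigma(A_{i-1})-\sigma(A_i)$.

Let $(\dot v_1,\ldots,\dot v_k,\dot\delta)$ be in the kernel of the Jacobian at this solution. The equations with $l\ne i$ give $\dot v_i\in V_i$. Then $\sum_i\dot v_i=0$ forces every $\dot v_i=0$. The equations with $l=i$ now give $\dot\delta_j\sigma_j(A_{i-1})=0$, so $\dot\delta=0$.

By the implicit function theorem, for small $t\in(0,1)$ there is a solution with all $\delta_j>0$ and all $v_i\ne0$. Put $D_{jj}=t^l\delta_j$ for $j\in B_l$. The equations state that $D\Sigma v_i=t^iv_i$. These eigenvalues are distinct, so $m(D^{1/2})=k$ by (3).

**Proposition 3.2.** The steps do not depend on the units, so we use those in the hypothesis. Suppose that $A'$ has entered, where $A\subseteq A'\subsetneq U$. Let $V$ be the partial covariance matrix of $x_{U\setminus A'}$ given $x_{A'}$, and let $a=\sigma(A')_{U\setminus A'}$. The matrix $V$ is a Schur complement of the matrix in the hypothesis, so its condition number is at most $\kappa_0$.

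The step minimizes $f(w)=\|w-V^{-1}a\|^2_V$ subject to $w_ja_j\ge0$ for all $j$. Write
$$
e(A')=\|\beta(U)-\beta(A')\|_\Sigma^2=f(0).
$$
Let $w^*$ be the minimizer and $B$ its support. The constraints are inactive on $B$, so $w^*$ minimizes $f$ among all vectors supported on $B$. Hence $w_j^*=\beta_j(A'\cup B)$ for $j\in B$, and $f(w^*)=e(A'\cup B)$.

Non-negative multiples of $a$ are feasible. The Kantorovich inequality therefore gives
$$
e(A'\cup B)\le a^TV^{-1}a-\frac{(a^Ta)^2}{a^TVa}\le\Big(\frac{\kappa_0-1}{\kappa_0+1}\Big)^2e(A')\le \exp(-4/\kappa_0)\,e(A').
$$
Thus $B$ is non-empty, and it is concordant given $A'$.

Initially $e(A)\le\|\beta\|_\Sigma^2$. As long as some $j\in U$ has not entered, $e(A')\ge e(U\setminus\{j\})\ge\tau\|\beta\|^2_\Sigma$, and $\tau>0$ by regularity. If the process is unfinished after $k$ steps, then $\tau\le\exp(-4k/\kappa_0)$. This gives the bound.

**Proposition 3.3.** Suppose that a pair is concordant given $A$. Enter the elements of $A$ singly, then the pair, and then the remaining predictors singly. Proposition 3.1 gives $m^*\le p-1$.

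Conversely, suppose that $m(\Lambda)<p$. The orthogonal complement of the envelope contains an eigenvector $\ell$ of $\Lambda\Sigma\Lambda$, and $\ell$ is orthogonal to $\Lambda\sigma$. Then $v=\Lambda\ell$ satisfies
$$
v\ne0,\qquad\sigma^Tv=0,\qquad v_j(\Sigma v)_j\ge0\ \text{ for all }j. \tag{5}
$$
We show by induction on $p$ that, in a regular regression, (5) implies the existence of a concordant pair given some subset.

For $p=2$ we may take $v=(\sigma_2,-\sigma_1)^T$. Since $\beta^T\Sigma v=0$, we have $\Sigma v=a(\beta_2,-\beta_1)^T$ for some $a$. Here $a>0$, because $v^T\Sigma v=a\,\beta^T\sigma$. Thus (5) gives $\beta_j\sigma_j\ge0$ for $j=1,2$, and regularity makes both inequalities strict.

For $p\ge3$, choose signs $s_j$ such that $s_jv_j\ge0$ and $s_j(\Sigma v)_j\ge0$ for all $j$. The unit vectors in $\sigma^\perp$ that satisfy these $2p$ inequalities form a non-empty, closed, proper subset of a connected sphere. This subset is not open, so equality holds in one of the inequalities at one of its points. We may therefore assume in (5) that $v_j=0$ or $(\Sigma v)_j=0$ for some $j$.

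If $v_j=0$, the vector $v_{-j}$ of the remaining coordinates satisfies (5) in the regression with $x_j$ deleted.

If $(\Sigma v)_j=0$, then $v_j=-\Sigma_{j,-j}v_{-j}/\Sigma_{jj}$. Let $V$ be the partial covariance matrix of $x_{-j}$ given $x_j$. Then
$$
v_{-j}\ne0,\qquad Vv_{-j}=(\Sigma v)_{-j},\qquad\sigma(\{j\})_{-j}^Tv_{-j}=\sigma^Tv=0 .
$$
So $v_{-j}$ satisfies (5) in the regression adjusted for $x_j$.

Both smaller regressions are regular. A pair that is concordant given $A$ in the smaller regression is concordant in the original one, given $A$ in the first case and given $A\cup\{j\}$ in the second.

**Proposition 3.4.** For $K(s,t)=\mathrm{sech}(s-t)$, the addition formula for $\cosh$ gives
$$
K(s,t)-K(s,a)K(a,t)=\tanh(s-a)\tanh(t-a)K(s,t).
$$
By induction, eliminating the points $t_i$, $i\in A$, leaves the kernel $g_A(s)g_A(t)K(s,t)$, where $g_A(s)=\prod_{i\in A}\tanh(s-t_i)$. The pivots are positive, so $\Sigma>0$. With $A=\{1,\ldots,p\}$ we get $\|\beta\|_\Sigma^2=1-g_A(0)^2\le1$.

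For $j\notin A$, the partial standard deviation of $x_j$ given $x_A$ is $|g_A(t_j)|$, and
$$
\sigma_j(A)=g_A(0)\,g_A(t_j)\,\mathrm{sech}(t_j).
$$
The sign of this quantity is $(-1)^{\#\{i\in A:\,i<j\}}$. For $i<j$, adding $i$ to $A$ thus reverses the sign of $\sigma_j(A)$. Hence no pair is concordant given any subset.

Since $\tanh t\ge1-2e^{-2t}$ and $1-e^{-2h}\ge h/2$, we have $|g_A(0)|\ge1-2\sum_ie^{-2t_i}\ge1/2$. Also $\mathrm{sech}(t_j)\ge e^{-t_p}$. Therefore
$$
|\sigma_j(A)|/|g_A(t_j)|\ge(h/32)^{1/2}e^{-(p-1)h}>\sqrt h\,e^{-(p-1)h}/6 .
$$
By the Cauchy–Schwarz inequality, replacing $\beta$ with $b$ changes $\sigma_j(A)$ by at most $|g_A(t_j)|\,\|b-\beta\|_\Sigma$. All signs are thus preserved within the stated radius, and Proposition 3.3 applies.

Finally, the row sums of $\Sigma$ are at most $\sum_{k\in\mathbb Z}\mathrm{sech}(kh)\le1+\pi/h$. By Poisson summation, the symbol of the Toeplitz matrix $\Sigma$ is
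$$
\frac\pi h\sum_{k\in\mathbb Z}\mathrm{sech}\Big\{\frac{\pi(\theta+2\pi k)}{2h}\Big\}\ge\frac\pi h\,e^{-\pi^2/(2h)},\qquad|\theta|\le\pi .
$$
The condition number is therefore at most $(1+h/\pi)e^{\pi^2/(2h)}\le e^{6/h}$.

**Proposition 4.1.** We use two standard results. Write $\|H\|_{\infty\to1}=\max s^THs'$, where the maximum is over vectors $s,s'$ with elements in $[-1,1]$.

*Grothendieck's factorization* (see Tropp, 2009). For each real symmetric matrix $H$ there are numbers $\alpha_j\ge0$ such that
$$
-\mathrm{diag}(\alpha)\le H\le\mathrm{diag}(\alpha),\qquad\sum_j\alpha_j\le2\|H\|_{\infty\to1}. \tag{6}
$$

*Symmetrization and contraction* (Ledoux and Talagrand, 1991, Chapters 4 and 6). Let $\xi_j$ be Bernoulli variables with means $q_j$ and let $s_j$ be uniform random signs, all independent. Let $\rho_j>0$, let $a_j$ be vectors, and let $f_j$ be 1-Lipschitz functions with $f_j(0)=0$. For every bounded set $\mathcal V$ and either choice of sign,
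$$
\mathrm E\sup_{v\in\mathcal V}\ \pm\sum_j(\xi_j-q_j)\rho_jf_j(a_j^Tv)\le2\,\mathrm E\sup_{v\in\mathcal V}g^Tv,\qquad g=\sum_js_j\xi_j\rho_ja_j. \tag{7}
$$

The following lemma is a weighted form of the Bourgain–Tzafriri argument.

**Lemma A.1** *Suppose that $\|a_j\|\le1$ and $\sum_jq_ja_ja_j^T\le\mu I$. Let $W=\sum_jq_j\rho_j^2$ and $S=\{j:\xi_j=1\}$. For each $t>0$ there is a set $Z\subseteq S$, depending on $S$, such that the Gram matrix of $\{a_j:j\in S\setminus Z\}$ is within $t$ of its diagonal in spectral norm, and*
$$
\mathrm E\sum_{j\in Z}\rho_j^2\le8(\mu+4\sqrt\mu)W/t .
$$

PROOF. Let $K_{ij}=\rho_i\rho_ja_i^Ta_j$, and let $H$ be $K$ with its diagonal set to zero. Assign each index independently to one of two groups, with equal probabilities. Keep the elements of $H$ whose row is in the first group and whose column is in the second, and set the others to zero. The resulting matrix has expectation $H/4$. The parts of $S$ in the two groups are independent, and passing to a submatrix cannot increase $\|\cdot\|_{\infty\to1}$. So, with $S'$ an independent copy of $S$,
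$$
\mathrm E\|H_{SS}\|_{\infty\to1}\le4\,\mathrm E\|K_{SS'}\|_{\infty\to1}.
$$

We have $\mathrm E\|g\|\le\sqrt W$. By the Cauchy–Schwarz inequality,
$$
\sum_jq_j\rho_j|a_j^Tv|\le(\mu W)^{1/2}\|v\|\quad\text{for all }v. \tag{8}
$$
Let $\mathcal V=\{\sum_{j\in S'}\theta_j\rho_ja_j:|\theta_j|\le1\}$, and let
$$
R=\sup_{v\in\mathcal V}\|v\|=\sup_{\|v\|\le1}\sum_{j\in S'}\rho_j|a_j^Tv| .
$$
By (7) and (8), $\mathrm ER\le(\mu W)^{1/2}+2\sqrt W$.

Next, $\|K_{SS'}\|_{\infty\to1}=\sup_{v\in\mathcal V}\sum_{j\in S}\rho_j|a_j^Tv|$. Apply (7) conditionally on $S'$, and then use (8) and the independence of $g$ and $S'$. This gives
$$
\mathrm E\|K_{SS'}\|_{\infty\to1}\le(\mu W)^{1/2}\,\mathrm ER+2\,\mathrm E\sum_{j\in S'}\rho_j|a_j^Tg|\le(\mu+4\sqrt\mu)W .
$$

Finally, apply (6) to $H_{SS}$ and put $Z=\{j\in S:\alpha_j>t\rho_j^2\}$. Then $\sum_{j\in Z}\rho_j^2\le2\|H_{SS}\|_{\infty\to1}/t$. On $S\setminus Z$, the matrix $H$ lies between $-t\,\mathrm{diag}(\rho_j^2)$ and $t\,\mathrm{diag}(\rho_j^2)$, which is the required bound on the Gram matrix. ∎

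We now prove the proposition. Fix the absolute constants $M=576$ and $t_1=16M(M+4\sqrt M)$. Choose $\mu_0\in(0,1)$ with $16(\mu_0+4\sqrt{\mu_0})\le1/2$. Choose $\gamma>0$ so small that, with $\mu_1=M\sqrt\gamma$,
$$
M\gamma\le1,\qquad\sqrt\gamma\le1/4,\qquad32M(\mu_1+4\sqrt{\mu_1})\le1/2 .
$$

Represent the predictors by vectors with Gram matrix $\Sigma$. We select blocks in rounds. At the start of a round, let $z_j$ be the residual of an unselected predictor after projection on those already selected, and let $n_j=z_j/\|z_j\|$. We maintain weights $w_j>0$ such that
$$
F=\sum_jw_jz_jz_j^T=\sum_j\pi_jn_jn_j^T\le I,\qquad\pi_j=w_j\|z_j\|^2, \tag{9}
$$
where sums are over unselected predictors. Note that $\pi_j\le n_j^TFn_j\le1$. Define
$$
\Phi=\sum_j\|z_j\|^2/w_j,\qquad\omega_j=\|z_j\|^2/(w_j\Phi),
$$
and write $\omega(J)=\sum_{j\in J}\omega_j$.

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma$. Initially take $w_j=1/\lambda_{\max}$, so that (9) holds and $\Phi\le p\lambda_{\max}^2$. While some predictor $j$ remains, $\Phi\ge\|z_j\|^4/\pi_j\ge\lambda_{\min}^2$.

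We will show that each round can multiply $\Phi$ by at most $1-\mu_0\gamma/24$, while preserving (9) and selecting a possibly empty block $B$ for which the Gram matrix of $\{n_j:j\in B\}$ has its spectrum in $[1/2,1+t_1]$. That Gram matrix is the partial correlation matrix of the block. All predictors are then selected within $1+24\log(p\kappa^2)/(\mu_0\gamma)$ rounds, which proves the proposition.

Let $P$ be the projection onto $\mathrm{span}\{n_j:j\in B\}$ and let $Q=I-P$, so the new residuals are $Qz_j$. Put $\mathcal L=\{j:n_j^TFn_j\le\gamma\}$.

*Case 1: $\omega(\mathcal L)<7/8$.* Here we reduce the residual variances and leave the weights unchanged. Let $Y=\sum_j\omega_jn_jn_j^T$. Apply Lemma A.1 with
$$
a_j=n_j,\qquad q_j=\mu_0\pi_j,\qquad\rho_j^2=n_j^TYn_j,\qquad\mu=\mu_0,\qquad t=1/2 .
$$
Then $W=\mu_0\,\mathrm{trace}(FY)\ge\mu_0\gamma/8$. The block $B=S\setminus Z$ satisfies $\mathrm E\sum_{j\in B}\rho_j^2\ge W/2$, and we fix an outcome for which the sum is at least $W/2$.

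The Gram matrix of the block has its spectrum in $[1/2,3/2]$, so $P\ge\frac23\sum_{j\in B}n_jn_j^T$. The new matrix in (9) is $QFQ\le I$. The potential $\Phi$ is multiplied by
$$
1-\mathrm{trace}(PY)\le1-W/3\le1-\mu_0\gamma/24 .
$$

*Case 2: $\omega(\mathcal L)\ge7/8$.* Here we select a block after which most of the weights can be doubled. Sample $S$ from $\mathcal L$ with probabilities $q_j=M\pi_j\le M\gamma\le1$, and put $\rho_j^2=\omega_j/\pi_j$. Then $W\le M$.

Let $\Pi$ project onto the sum of the eigenspaces of $F$ with eigenvalues at most $\sqrt\gamma$. For $j\in\mathcal L$ we have $\|(I-\Pi)n_j\|^2\le\sqrt\gamma\le1/4$. Apply Lemma A.1 twice to the same sample $S$:

- with $a_j=n_j$, $\mu=M$ and $t=t_1$;
- with $a_j=\Pi n_j$, $\mu=\mu_1$ and $t=1/4$.

Let $Z$ be the union of the two deleted sets and let $B=S\setminus Z$. By the choice of constants, $\mathrm E\sum_{j\in Z}\rho_j^2\le1$. The Gram matrix of $\{n_j:j\in B\}$ is at most $(1+t_1)I$. It is at least the Gram matrix of $\{\Pi n_j:j\in B\}$, which is at least $I/2$.

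Define
$$
\zeta=\sup_{\|v\|\le1,\ Pv=0}\ \sum_{j\in\mathcal L}\pi_j\rho_j|n_j^Tv|,\qquad f_j(a)=\min(|a|,12\rho_j).
$$
For all real $a$, we have $\rho_j|a|\le\rho_jf_j(a)+a^2/48$. If $Pv=0$, then $f_j(n_j^Tv)=0$ for $j\in B$. Together with (9), these facts give
$$
\zeta\le\frac1{48}+\frac1M\sup_{\|v\|\le1}\sum_{j\in\mathcal L}(q_j-\xi_j)\rho_jf_j(n_j^Tv)+\frac{12}M\sum_{j\in Z}\rho_j^2 .
$$
By (7), $\mathrm E\zeta\le1/48+2/\sqrt M+12/M=1/8$. Fix an outcome with $\zeta\le1/8$.

Since $\pi_j\rho_j=(\omega_j\pi_j)^{1/2}$, the Gram matrix $H$ of the vectors $(\omega_j\pi_j)^{1/2}Qn_j$, $j\in\mathcal L$, has $\|H\|_{\infty\to1}=\zeta^2$. By (6), $H\le\mathrm{diag}(\alpha)$ with $\sum_j\alpha_j\le1/32$. Let $J=\{j\in\mathcal L:\alpha_j\le\omega_j/4\}$. Then $\omega(\mathcal L\setminus J)\le1/8$, so $\omega(J)\ge3/4$. The Gram matrix of the vectors $\pi_j^{1/2}Qn_j$, $j\in J$, is at most $I/4$. Equivalently,
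$$
\sum_{j\in J}w_jQz_jz_j^TQ\le I/4 .
$$

Double $w_j$ for $j\in J$, and halve every other weight. The new matrix in (9) is at most $I/2+QFQ/2\le I$. Residual variances cannot increase, so $\Phi$ is multiplied by at most
$$
\omega(J)/2+2\{1-\omega(J)\}\le7/8\le1-\mu_0\gamma/24 .
$$
This completes the proof.

**Proposition 4.2.** The regression $(\Sigma,b)$ is regular with probability one. Take the partition from Proposition 4.1, which depends only on $\Sigma$. Let $U_j$ be the union of the block containing $j$ and all earlier blocks.

The vector $b(U_j)-b(U_j\setminus\{j\})$ is the projection of $b$, in the $\Sigma$ inner product, onto a fixed line. Its $\Sigma$-norm is therefore the absolute value of a normal variable with variance $\nu^2$. This is less than $\nu\eta/(2p)$ with probability at most $\eta/(2p)$. Also, Markov's inequality gives $\|b\|^2_\Sigma\le2\nu^2(p+\phi)/\eta$ with probability at least $1-\eta/2$.

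Hence, with probability at least $1-\eta$, Proposition 3.2 applies to every block with $\kappa_0\le C$ and
$$
1/\tau\le8p^2(p+\phi)/\eta^3 .
$$
Each block then splits into at most $C\log\{(p+\phi)/\eta\}$ successive concordant blocks. Concatenate these and apply Proposition 3.1.

**Proposition 4.3.** *Proof of (a):* In Proposition 4.2 take $\eta=1/2$ and $\nu^2=\epsilon^2\|\beta\|_\Sigma^2/(4p)$, so that $\phi=4p/\epsilon^2$. By Markov's inequality, $\|b-\beta\|_\Sigma\le\epsilon\|\beta\|_\Sigma$ with probability at least $3/4$. Some $b$ therefore satisfies both this inequality and (4).

*Proof of (b):* The upper bound follows from (a) and $m^*\le p$. For the lower bound we may assume $p>e^6$, because $\mathcal M\ge1$ always. Put
$$
K=\min(p,\log\kappa)\ge6,\qquad h=6/K,\qquad k=\min\{p,\ 1+\lfloor K\log(1/\epsilon)/24\rfloor\}.
$$
Then $k\ge2$. Take the regression of Proposition 3.4 with $k$ predictors. Append $p-k$ predictors with unit variances and zero coefficients, uncorrelated with each other and with the rest. The original covariance matrix has unit diagonal, so the condition number is unchanged. It is at most $e^K\le\kappa$.

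Since $K\le p\le1/\epsilon$ and $\epsilon\le1/36$, the radius in Proposition 3.4 satisfies
$$
\sqrt h\,e^{-(k-1)h}/6\ge(6K)^{-1/2}\epsilon^{1/4}\ge\epsilon^{3/4}/\sqrt6\ge\epsilon .
$$
If $\|b-\beta\|_\Sigma\le\epsilon\|\beta\|_\Sigma\le\epsilon$, the first $k$ coordinates of $b$ thus define a regression with unit-free dimension $k$.

The matrix $D\Sigma$ is block diagonal. So the first $k$ coordinates of any of its eigenvectors either vanish or form an eigenvector of the first block. By (3),
$$
m^*(\Sigma,b)\ge k\ge\min\{p,\ \log\kappa\,\log(1/\epsilon)\}/24 .
$$

**Corollaries 4.1 and 4.2.** Suppose that, in certain units, the envelope of a vector $b$ has dimension at most $u\le p$. By adding eigenvectors we obtain a reducing subspace of dimension $u$ that contains $b$. Let $G'$ be a semi-orthogonal basis for it. Every minimizer $G$ of $L$ in these units satisfies
$$
L_2(G)\le L(G)\le L(G')=L_2(G').
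$$
By (2),
$$
\|\beta_G-\beta\|_\Sigma\le\|\beta_{G'}-\beta\|_\Sigma\le\|b-\beta\|_\Sigma . \tag{10}
$$
Taking a vector $b$ that attains $m_\epsilon$ proves Corollary 4.2(a).

For Corollary 4.1, the OLS estimator is conditionally $N(\beta,\sigma^2_{y|x}S_x^{-1}/n)$. Proposition 4.2 gives units in which the sample envelope has dimension at most $u_0$. The assertion about PLS follows from Section 2.1. Now apply the preceding argument to the sample moments, with both $b$ and $\beta$ equal to the OLS estimator. Inequality (10) shows that the envelope estimator equals OLS. Moreover, $\min L=\log(1-R^2)$, so $T_u=0$.

For Corollary 4.2(b), put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\Sigma^{-1}=\Omega$, where $\Omega_{ij}=\theta^{|i-j|}$, and let $\sigma=(1,0,\ldots,0)^T$. Then $\Sigma$ is tridiagonal, with condition number at most $\{(1+\theta)/(1-\theta)\}^2=\kappa$. Also $\beta_j=\theta^{j-1}$ and $\|\beta\|_\Sigma=1$.

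In any units, the PLS vector lies in $\mathrm{span}\{D\sigma,\ldots,(D\Sigma)^{u-1}D\sigma\}$, so it vanishes on $J=\{u+1,\ldots,p\}$. Its squared error is therefore at least $\beta_J^T\Omega_{JJ}^{-1}\beta_J$. This equals $\theta^{2u}$, because $\beta_J$ is $\theta^u$ times the first column of $\Omega_{JJ}$.

**Proposition 5.1.** Represent the variables by independent standard normal vectors $x_1,\ldots,x_p,y\in\mathbb R^n$, with inner products as covariances. The regression is regular with probability one. Take sign-constrained steps from $A_0=\emptyset$ toward $\{1,\ldots,p\}$, and let $A_l$ be the set entered after $l$ steps.

By the Kuhn–Tucker conditions, $A_l$ is characterized by
$$
\beta_j(A_l)\,\sigma_j(A_{l-1})>0\ \ (j\in A_l\setminus A_{l-1}),\qquad\sigma_j(A_l)\,\sigma_j(A_{l-1})\le0\ \ (j\notin A_l).
$$
Consider the event that $A_1,\ldots,A_k$ take specified values. It depends only on $y$, on the $x_i$ with $i\in A_k$, and on the projections of the other $x_j$ onto $\mathcal H=\mathrm{span}(y,\,x_i:i\in A_k)$. Condition on these quantities. The components $g_j$ of the remaining $x_j$ in $\mathcal H^\perp$ are then independent and symmetric about zero.

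Let $e_0$ be the residual of $y$ on $x_{A_k}$, and let $a_j=\sigma_j(A_k)$. The residual of $x_j$ is $z_j=a_je_0/\|e_0\|^2+g_j$. The next step projects $e_0$ onto the cone generated by the vectors $a_iz_i$, $i\notin A_k$.

Fix $j\notin A_k$, and let $e$ be the residual from that projection when the $j$-th generator is omitted. Then $e$ does not depend on $g_j$, and $e_0^Te=\|e\|^2>0$ with probability one. Hence
$$
a_jz_j^Te=a_j^2\|e\|^2/\|e_0\|^2+a_jg_j^Te
$$
is positive with conditional probability at least $1/2$. When it is positive, restoring the $j$-th generator strictly improves the fit, so $j\in A_{k+1}$.

It follows that $\Pr(j\notin A_k)\le2^{-k}$. A union bound and Proposition 3.1 complete the proof.
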